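# Treewidth above connectivity: optimal junction trees with large separators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a junction tree of minimum width for a graph $G$ whose separators may all be large. The treewidth of $G$ is at least its vertex connectivity $\kappa$, and we call the difference $g$ the *gap* of $G$. We show that an optimal junction tree of any $n$-vertex graph can be found in time $n^{3g+O(1)}$. Treewidth is therefore computable in polynomial time whenever the gap is bounded, however large the treewidth itself is. We also give a randomized polynomial time algorithm which, for any graph, finds with high probability a junction tree of width $\kappa+O(g\log^{7/2}n)$. In particular, for fixed $d$ and arbitrary $k$, a graphical model whose graph lies between a spanning $(k-d)$-tree and a $k$-tree can be optimally triangulated in polynomial time, without knowing either of the two. If vertex connectivity is replaced by edge connectivity or minimum degree, then recognizing gap zero is already NP-hard.

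## 1 Introduction and Preliminaries

Exact inference in a graphical model usually starts from a junction tree, and its cost is governed by the width of that tree. Narasimhan and Bilmes [1] considered lowering this cost by replacing a model on a $k$-tree with the best model on a spanning $(k-d)$-tree. They observed that the separators of the two graphs differ in only a few vertices. From this they derived a dynamic program for $d=1$ that is polynomial even for unbounded $k$, and they indicated an extension to every fixed $d$. Their input is already triangulated. We ask whether the same phenomenon holds for the NP-hard step that comes first, which is finding the triangulation. A spanning $(k-d)$-tree makes a graph $(k-d)$-connected, so the natural parameter is the gap
$$g=\mathrm{tw}(G)-\kappa(G).$$

The standard algorithms pay for the whole treewidth $k$. Arnborg, Corneil and Proskurowski [2] proved NP-hardness and gave an $O(n^{k+2})$ algorithm. Later algorithms take time $2^{O(k^3)}n$ [3] and $2^{O(k^2)}n^4$ [4], or are exponential in a larger parameter such as the feedback vertex number [5]. In polynomial time one can obtain width $O(k\sqrt{\log k})$ [6]. To our knowledge, no polynomial time exact algorithm was known even for $g=0$.

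We show that both the exponent and the approximation error can be charged to the gap alone. Theorem 1 finds an optimal junction tree in time $n^{3g+O(1)}$. Theorem 2 finds one of width $\kappa+O(g\log^{7/2}n)$ in randomized polynomial time. This is within a factor $1+o(1)$ of optimal whenever $g=o(\kappa/\log^{7/2}n)$.

The closest earlier work concerns linear layouts. Tamaki's commitment technique ([7], corrected in [8]) and Nagamochi's algorithm [9] use submodularity to decide in time $n^{O(k)}$ whether a digraph has pathwidth at most $k$. In the version of Kitsunai, Kobayashi and Tamaki [10], the branching depth is already bounded by $k$ minus a minimum cut value. Our search procedure follows this line. The additional difficulty in a tree is that it has side branches, with exponentially many candidates. We represent these by a small family of supersets, and justify doing so with the duality theorem of Seymour and Thomas [11].

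The approximation algorithm follows the balanced separator recursion of [12, 13] and uses the directed cut algorithm of [14]. We apply that algorithm to a residual network, so that its error multiplies only the part of a separator's size that exceeds $\kappa$.

### 1.1 Notation and Terminology

Let $G=(V,E)$ be a simple graph with $n$ vertices. For $A\subseteq V$, we write $N(A)$ for the set of vertices outside $A$ with a neighbor in $A$, and $N[A]=A\cup N(A)$.

A *junction tree* (or tree decomposition) for $G$ is a tree of vertex sets, called *bags*, such that each edge lies in a bag and the bags containing any given vertex form a non-empty subtree. Its *width* is its largest bag size minus one. The least possible width is the *treewidth* $\mathrm{tw}(G)$. A graph is *triangulated* if it has no induced cycle of length at least 4. We use the following standard facts (see [15]).

- $\mathrm{tw}(G)\le k$ if and only if $G$ has a triangulated supergraph on $V$ whose cliques have at most $k+1$ vertices. An optimal junction tree of a triangulated graph can be found in polynomial time.
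- A triangulated graph has a *perfect elimination ordering*, in which the later neighbors of each vertex form a clique. Any prescribed clique can be placed last.
- The edge-maximal graphs of treewidth $k$ on $n>k$ vertices are the *$k$-trees*. They are triangulated and $k$-connected.

The *connectivity* $\kappa=\kappa(G)$ is the least number of vertices whose removal leaves a disconnected graph. For complete graphs we put $\kappa=n-1$. Since these are trivial for our problems, we assume that $G$ is not complete, so that $\kappa\le \mathrm{tw}(G)\le n-2$. In Sections 2, 3.1 and 3.2, $k$ is a target width with $\kappa\le k\le n-2$, and $d=k-\kappa$.

## 2 Separations and Divide-and-Conquer Algorithms

The algorithm of [2] lists the separators of size at most $k$ and solves one subproblem for each component they leave. It is enough to work with minimal separators [16], and one might hope that there are few of these when the gap is small. This is false. Two $k$-cliques joined by a perfect matching form a graph with $\kappa=\mathrm{tw}=k$. Choosing one end of each matching edge, not all in the same clique, gives $2^k-2$ minimal separators. We therefore need a way to discard most separators without examining them, and we obtain it from their lattice structure.

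### 2.1 The lattice of separations

A *separation* is a pair $x=(A_x,B_x)$ of vertex sets with $N[A_x]\subseteq B_x$. Its *separator* is $S_x=B_x\setminus A_x$, its *order* is $|x|=|S_x|$, and its *excess* is $e(x)=|x|-\kappa$. It is *proper* if $A_x\ne\emptyset$ and $B_x\neq V$. The separator of a proper separation disconnects $G$, so its excess is non-negative.

We write $x\le y$ if $A_x\subseteq A_y$ and $B_x\subseteq B_y$, and we let $[x,y]=\{z:x\le z\le y\}$. Separations form a distributive lattice under componentwise union $\vee$ and intersection $\wedge$. Since $|x|=|B_x|-|A_x|$, we have
$$|x\vee y|+|x\wedge y|=|x|+|y|.\tag{1}$$

We also use the usual flow network for vertex cuts. Each vertex $v$ gives two *nodes* $v^-,v^+$ and an arc $v^-\to v^+$ of capacity 1. For each $v'\in N[v]$ there is an arc from $v^+$ to $(v')^-$ of infinite capacity. The node sets of finite outgoing capacity are exactly the sets
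$$\hat x=\{v^-:v\in B_x\}\cup\{v^+:v\in A_x\},$$
where $x$ is a separation. The outgoing capacity of $\hat x$ is $|x|$. Hence a separation of least order in $[x,y]$ can be found by one minimum cut computation.

### 2.2 Runs and decomposition trees

A separation $(A,B)$ can be enlarged by three kinds of *move*.

1. *Introduce* a vertex $v\notin B$, giving $(A,B\cup\{v\})$. The order rises by one.
2. *Forget* a vertex $v\in B\setminus A$ with $N(v)\subseteq B$, giving $(A\cup\{v\},B)$. The order falls by one.
3. *Absorb* a component $C$ of $G-B$, giving $(A\cup C,B\cup C)$. Here $N(C)\subseteq B\setminus A$, and the order is unchanged.

A *run* is a sequence of separations of order at most $k+1$, each obtained from the previous one by a move. Runs describe walks from a leaf to the root of a junction tree, with each side branch absorbed in one step. The following standard structure makes this precise.

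**Lemma 1.** *Suppose that $\mathrm{tw}(G)\le k$. There are a vertex $r$ of degree at most $k$ and a non-empty rooted forest $\mathcal C$ of connected vertex sets with the following properties. The roots are the components of $G-N[r]$. Each $C\in\mathcal C$ has $|N(C)|\le k$ and contains a vertex $v_C$ such that the children of $C$ are the components of $G[C\setminus\{v_C\}]$.*

*Proof.* Let $H$ be a triangulated supergraph of $G$ with cliques of size at most $k+1$. Let $r$ be a vertex whose neighbors in $H$ form a clique. Then $N[r]$ is a clique of $H$, so $|N[r]|\le k+1<n$. Take a perfect elimination ordering of $H$ with $N[r]$ last. Build the forest downwards from its roots, letting $v_C$ be the last vertex of $C$.

By induction, every vertex of $N(C)$ comes after every vertex of $C$. So each $v\in N(C)$ is joined to $v_C$ by a path whose interior precedes both ends. A shortest such path in $H$ is a single edge, since otherwise its earliest vertex could be bypassed. Thus $N(C)$ consists of later neighbors of $v_C$ in $H$, and there are at most $k$ of these. $\square$

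The leaves of $\mathcal C$ are singletons. We write
$$\bot_s=(\{s\},N[s]),\qquad \top=(V\setminus N[r],\,V\setminus\{r\}).$$
Each leaf $\{s\}$ determines a run $\rho_s$ from $\bot_s$ to $\top$. Let $\{s\}=C_0\subset C_1\subset\dots\subset C_j$ be the path from this leaf to its root. Starting at $(C_{i-1},N[C_{i-1}])$, introduce the missing vertices of $N(C_i)\cup\{v_{C_i}\}$, a set which contains $N(C_{i-1})$. Then absorb the other children of $C_i$ and forget $v_{C_i}$. This reaches $(C_i,N[C_i])$, and the order never exceeds $k+1$. After reaching $(C_j,N[C_j])$, introduce the missing vertices of $N(r)$ and absorb the other roots.

If we regard the roots as siblings, then every set absorbed by $\rho_s$ is a sibling of some $C_i$.

## 3 Finding optimal and near-optimal junction trees

### 3.1 Optimal junction trees in time $n^{3g+O(1)}$

We need a notion of a solved side branch that passes to subsets. A *bramble* is a family of non-empty connected vertex sets, any two of which intersect or are joined by an edge. Its *order* is the least size of a vertex set meeting all its members. Seymour and Thomas [11] proved that $\mathrm{tw}(G)>k$ if and only if $G$ has a bramble of order at least $k+2$.

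Call a vertex set *light* if it contains no member of any bramble of order at least $k+2$. Subsets of light sets are light. Call a separation $x$ *light* if $|x|\le k+1$ and $A_x$ is light. The algorithm never tests for lightness. It derives it by the following rules.

**Lemma 2.** *Let $x$ be a light separation.*

1. *If $B_x=V$, then $\mathrm{tw}(G)\le k$.*
2. *Suppose that $y$ is obtained from $x$ by a move, that $|y|\le k+1$, and that the absorbed set, if there is one, is light. Then $y$ is light.*

*In particular, $\bot_s$ is light whenever $s$ has degree at most $k$.*

*Proof.* Consider any bramble of order at least $k+2$. Some member $Z$ misses $S_x$. Since $Z$ is connected and is not contained in $A_x$, it lies in $V\setminus B_x$. If $B_x=V$ this is impossible, so there is no such bramble. This proves (1).

For (2), an introduce move leaves $A_x$ unchanged. After a forget move, $Z$ misses $B_y=B_x$. If a light component $C$ is absorbed, then $Z$ lies in a different component of $G-B_x$, and again $Z$ misses $B_y$. In these two cases $Z$ misses $N[A_y]$, so no member of the bramble is contained in $A_y$.

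Finally, $\bot_s$ is obtained from the light separation $(\emptyset,N[s])$ by forgetting $s$. $\square$

Fix a family $\mathcal F$ of light sets. An absorb move is *allowed* if the absorbed set is contained in a member of $\mathcal F$. We write $x\leadsto z$ if there is a run from $x$ to $z$ whose absorb moves are all allowed. The next lemma extends the commitment argument of [7, 8, 9] to such runs.

**Lemma 3.** *Suppose that $x\le y$ and that $y$ has least order in $[x,y]$. If $x\leadsto z$, then $y\leadsto z\vee y$.*

*Proof.* Each separation $u$ on the given run satisfies $u\wedge y\in[x,y]$. By (1), $|u\vee y|\le|u|\le k+1$. Since $x\vee y=y$, it suffices to show that $u\vee y\leadsto u'\vee y$ for each move from $u$ to $u'$.

If the move introduces or forgets $v$, then $u'\vee y$ either equals $u\vee y$ or is obtained from it by the same move.

Suppose that the move absorbs $C$. Every component of $G[C\setminus B_y]$ is a component of $G-(B_u\cup B_y)$. It is also a subset of $C$, so absorbing it is allowed. Absorb all these components in turn. The second coordinate is now $B_u\cup B_y\cup C$, which contains $N[C]$. We may therefore forget the vertices of $C\cap S_y$, and we arrive at $u'\vee y$. None of these moves increases the order. $\square$

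Say that a family $\mathcal R$ of vertex sets *covers* $x$ if, whenever $x\leadsto z$, we have $B_z\ne V$ and $A_z$ is contained in a member of $\mathcal R$. In the situation of Lemma 3, any family that covers $y$ also covers $x$, because $z\le z\vee y$. So a search may replace $x$ by $y$ and never return to $x$. Algorithm 1 does this whenever it can.

```
Search(x, t):
   repeat
1     if B_x = V then stop the whole computation and accept
2     if |x| < t then return the separation x
3     if x admits a forget move or an allowed absorb move then
4        y ← the result of one such move
      else
5        if |x| ≤ k then call Search((A_x, B_x ∪ {v}), |x|+1) for each v ∉ B_x
6        if one of these calls returned a separation then y ← that separation
7        else return the family consisting of A_x and all members
              of the families just returned in line 5
8     y' ← a separation of least order in [x, y], taking y itself if possible
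9     x ← y'
```

**Algorithm 1: Covering all runs from a separation**

**Lemma 4.** *Let $x$ be light with $A_x\neq\emptyset$. Then $\mathrm{Search}(x,t)$ does one of the following.*

1. *It accepts, and $\mathrm{tw}(G)\le k$.*
2. *It returns a light separation $y\ge x$ with $|y|<t$.*
3. *It returns a family of light sets that covers $x$.*

*Moreover, $\mathrm{Search}(x,0)$ takes time $n^{2d+O(1)}(|\mathcal F|+1)$, and any family it returns has at most $2n^{d+1}$ members.*

*Proof.* When line 5 makes a call, the current $x$ is proper and $t\le|x|\le k$. The new threshold $|x|+1$ is therefore larger than $t$ and lies in $\{\kappa+1,\dots,k+1\}$. So the recursion has at most $d+1$ levels below the first call, and we may assume the three alternatives for the recursive calls.

Suppose that the current $x$ is light. Then acceptance in line 1 is correct and the arguments in line 5 are light, both by Lemma 2. Whether $y$ comes from line 4 or from line 6, it is light, $y>x$, and $|y|\le|x|$. The separation $y'$ is light, since $A_{y'}\subseteq A_y$ and $|y'|\le|x|$. Also $y'>x$, because either $y'=y$ or $|y'|<|y|\le|x|$. Thus $x$ stays light and increases strictly, while its order never rises. In particular the loop is executed at most $2n$ times, and a return in line 2 gives (2).

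Suppose that the call returns in line 7. Any non-trivial run from the current $x$ whose absorb moves are allowed must begin with an introduce move, and this requires $|x|\le k$. The rest of that run is accounted for by one of the families from line 5. Since also $B_x\ne V$, the returned family covers the current $x$. At each execution of line 9, $y'$ had least order in $[x,y']$. By Lemma 3, the family covers all earlier values of $x$ as well. This gives (3).

It remains to count. A recursive call starts with $|x|=t$, so $|x|=t$ whenever it reaches line 5. Between two such visits $B_x$ grows strictly, and so the call makes at most $n^2$ further calls directly. The first call makes at most $2n^2$. There are thus $n^{2d+O(1)}$ calls in all, each doing $n^{O(1)}(|\mathcal F|+1)$ work of its own. A returned family uses only the last iteration of the loop, so it has at most $1+n+\dots+n^{d+1}\le 2n^{d+1}$ members. $\square$

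The bound on the size of the output does not depend on $\mathcal F$. We can therefore feed the output back in as the next $\mathcal F$, as often as we like, within the same bound.

**Theorem 1.** *For every graph $G$ with $n$ vertices and gap $g=\mathrm{tw}(G)-\kappa(G)$, the treewidth and a junction tree of minimum width can be computed deterministically in time $n^{3g+O(1)}$.*

*Proof.* We first decide whether $\mathrm{tw}(G)\le k$. Put $\mathcal F_0=\emptyset$. In round $i=1,\dots,n$, call $\mathrm{Search}(\bot_s,0)$ with $\mathcal F=\mathcal F_{i-1}$ for each vertex $s$ of degree at most $k$. With threshold 0, each call either accepts or returns a family. Let $\mathcal F_i$ be the union of the returned families. Reject if no round accepts.

By Lemmas 2 and 4, every $\mathcal F_i$ consists of light sets, and acceptance is correct. Since $|\mathcal F_i|\le 2n^{d+2}$, the total time is $n^{3d+O(1)}$.

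Suppose that $\mathrm{tw}(G)\le k$ but no round accepts. Take $r$ and $\mathcal C$ from Lemma 1. We show by induction on $i$ that each $C\in\mathcal C$ with $|C|\le i$ is contained in a member of $\mathcal F_i$. Choose a leaf $\{s\}$ at or below $C$. Then $s$ has degree at most $k$. The part of $\rho_s$ ending at $(C,N[C])$ absorbs only members of $\mathcal C$ that are proper subsets of $C$. By induction, these moves are allowed in round $i$. The family returned for $s$ covers $\bot_s$, so one of its members contains $C$.

It follows that in round $n$ all absorb moves of $\rho_s$ are allowed, for any leaf $\{s\}$. Extend $\rho_s$ by introducing $r$. The result $z$ has order $|N[r]|\le k+1$ and $B_z=V$. No family can then cover $\bot_s$, a contradiction.

To find the treewidth, compute $\kappa$ by network flows and try $k=\kappa,\kappa+1,\dots$ until the test accepts. Then go through the non-edges once, adding each one if the treewidth remains $k$. Adding edges does not lower the connectivity, so each test takes time $n^{3g+O(1)}$. (If the connectivity exceeds $k$, the test rejects at once.) The final graph is edge-maximal of treewidth $k$. It is therefore a $k$-tree containing $G$, and we return its junction tree. $\square$

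### 3.2 Approximating the gap in polynomial time

When the gap is large we turn to balanced cuts. Two obstacles arise. The approximation factor for a cut must multiply only its excess. In addition, a bag usually contains two neighboring separators, and their union may have $2\kappa$ vertices even if both have excess zero. Lemma 5 deals with the first obstacle and Lemma 6 with the second.

We use the following result of Agarwal, Charikar, Makarychev and Makarychev [14].

> There are a constant $c_0\in(0,1/5]$ and a randomized polynomial time algorithm with the following property. Suppose that a digraph with $\nu$ nodes and polynomially bounded integer capacities has a set of between $\nu/5$ and $4\nu/5$ nodes with outgoing capacity at most $b$. Then with high probability the algorithm finds a set of between $c_0\nu$ and $(1-c_0)\nu$ nodes with outgoing capacity $O(b\sqrt{\log\nu})$.

We make polynomially many calls, each with a known $b$. Their outputs can be checked, and the calls can be repeated. So we may assume that every call whose hypothesis holds succeeds, and that every other call either returns a set with the stated guarantees or reports failure.

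Fix $k$ and a vertex $r$ of degree at most $k$, and define $\top$ from $r$ as before. The algorithm will try all such pairs. We call $(k,r)$ *correct* if $k=\mathrm{tw}(G)$ and $r$ is the vertex from Lemma 1. For each $s\notin N[r]$ of degree at most $k$, let
$$\mathcal L_s=[\bot_s,\top]=\{x:s\in A_x,\ r\notin B_x\}.$$
All members of $\mathcal L_s$ are proper. Using Menger's theorem, fix $\kappa$ internally disjoint paths from $s$ to $r$.

**Lemma 5.** *There are an absolute constant $c>0$ and a bound $\Delta=O((d+1)\sqrt{\log n})$ such that the following holds. Let $\mu$ assign non-negative integer weights to the nodes, with total $W$, where $1\le W\le4n^2$. Suppose that some $u\in\mathcal L_s$ has $e(u)\le d+1$ and $W/4\le\mu(\hat u)\le3W/4$. Then in polynomial time we can find $w\in\mathcal L_s$ with*
$$e(w)\le\Delta,\qquad cW\le\mu(\hat w)\le(1-c)W.$$

*Proof.* Send one unit of flow from $s^+$ to $r^-$ along each of the $\kappa$ paths, and pass to the residual network. This lowers by exactly $\kappa$ the outgoing capacity of every node set that contains $s^+$ but not $r^-$. Add infinite arcs from every node to $s^+$ and from $r^-$ to every node. Apart from the empty set and the set of all nodes, the sets of finite outgoing capacity are now the sets $\hat x$ with $x\in\mathcal L_s$. The outgoing capacity of $\hat x$ is $e(x)$.

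Let $L=\lceil4n/c_0\rceil$. Attach $L\mu(q)$ new nodes to each node $q$ by infinite arcs in both directions. There are now $\nu=LW+2n$ nodes. Each side of the cut given by $u$ has at least $LW/4\ge\nu/5$ nodes. Apply the result above with $b=d+1$, letting $\Delta$ be its guarantee and replacing each infinite capacity by $\lfloor\Delta\rfloor+1$.

The set found cuts no infinite arc, so it corresponds to some $w\in\mathcal L_s$ with $e(w)\le\Delta$. Both $\hat w$ and its complement have weight at least $c_0W-2n/L\ge c_0W/2$. Take $c=c_0/2$. $\square$

For $x\le y$, write $\beta(x,y)=|S_x\cup S_y|$.

**Lemma 6.** *There are a bound $\Delta'=O(\Delta\log^2n)$ and a polynomial time procedure which, given $s$, either fails or finds a chain*
$$\bot_s=x_0\le x_1\le\dots\le x_m=\top$$
*with $m\le2n$ and $\beta(x_{i-1},x_i)\le\kappa+\Delta'$ for all $i$. It does not fail if $(k,r)$ is correct and $\{s\}$ is a leaf of $\mathcal C$.*

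*Proof.* We recursively subdivide pairs $x\le y$, starting from $(\bot_s,\top)$. For each of the $\kappa$ paths $p$, let $\ell_p$ be the number of nodes of $\hat y\setminus\hat x$ that belong to interior vertices of $p$. Call $p$ *active* if $\ell_p>0$, and let $a$ be the number of active paths. If $a<4(d+1)$, the pair is not subdivided.

Otherwise, give weight $\lceil2n/\ell_p\rceil$ to each of the $\ell_p$ nodes counted for an active path $p$, and weight zero to all other nodes. Each active path has total weight between $2n$ and $4n$, so $2na\le W\le4n^2$. Apply Lemma 5, and fail if it finds no $w$. Put $z=(w\vee x)\wedge y$ and recurse on $(x,z)$ and $(z,y)$. The sets $\hat z\setminus\hat x$ and $\hat y\setminus\hat z$ partition $\hat y\setminus\hat x$, and each has weight at least $cW$. In particular both are non-empty, so $m\le2n$.

*The procedure succeeds at a leaf.* Let $(k,r)$ be correct and let $\{s\}$ be a leaf. Along $\rho_s$ the excess is at most $d+1$, and the weight rises from 0 to $W$. An introduce or forget move affects at most one path. Suppose that $C$ is absorbed at a separation $u$. Every path has an interior vertex in $S_u$, and a path that meets $C$ has at least two. Since $|S_u|\le\kappa+d+1$, at most $d+1$ paths meet $C$. So each move adds weight at most $4n(d+1)\le W/2$. The first separation of weight at least $W/4$ therefore satisfies the hypothesis of Lemma 5.

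*The depth is $O(\log^2n)$.* Give a pair the potential
$$\Phi=\sum_{p\text{ active}}(1+\ln\ell_p).$$
Consider either of its two subpairs, and suppose that $\ell_p$ becomes $\theta_p\ell_p$ there. The term for $p$ falls by at least $1-\theta_p$, including when $\theta_p=0$ and the term disappears. The subpair omits weight at least $cW\ge2cna$, and each path has weight at most $4n$. Hence $\sum_p(1-\theta_p)\ge ca/2$. As $\Phi\le a(1+\ln2n)$, each level multiplies the potential by at most $1-c/(2+2\ln2n)$. Initially $\Phi\le2n$, and every subdivided pair has $\Phi\ge1$. The depth bound follows.

*The excess grows additively.* For a pair $(x,y)$ at depth $h$, let $\pi(u)=(u\vee x)\wedge y$. We claim that
$$e(\pi(u))\le e(u)+h\Delta\qquad\text{for all }u\in\mathcal L_s.\tag{2}$$
At depth 0, $\pi$ is the identity. By distributivity, the corresponding maps for $(x,z)$ and $(z,y)$ are $u\mapsto\pi(u\wedge w)$ and $u\mapsto\pi(u\vee w)$. Both $u\wedge w$ and $u\vee w$ are proper, so by (1) each has excess at most $e(u)+\Delta$. This proves (2) by induction. Taking $u=\bot_s$ and $u=\top$ gives $e(x),e(y)\le d+h\Delta$.

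Finally, consider a pair that is not subdivided. Every inactive path has an interior vertex in $S_x$, and this vertex is also in $S_y$. Thus $|S_x\cap S_y|\ge\kappa-a$, and
$$\beta(x,y)\le\kappa+e(x)+e(y)+a\le\kappa+2(d+h\Delta)+4(d+1).\qquad\square$$

We compute these chains once, in the whole graph. The next lemma lets us fit them into a subproblem at an additive cost.

**Lemma 7.** *Let $x\le y$, and let $w$ and $z$ be separations. If $x\wedge w$ is proper, then $\beta(x\vee w,y\vee w)\le\beta(x,y)+e(w)$. If $y\vee z$ is proper, then $\beta(x\wedge z,y\wedge z)\le\beta(x,y)+e(z)$.*

*Proof.* We have $\beta(x,y)=|x|+|S_y\setminus S_x|$, where $S_y\setminus S_x=(B_y\setminus B_x)\setminus A_y$. Joining both separations with $w$ can only shrink this set, and (1) gives $|x\vee w|\le|x|+e(w)$.

Similarly, $\beta(x,y)=|y|+|S_x\setminus S_y|$, where $S_x\setminus S_y=(A_y\setminus A_x)\cap B_x$. Meeting both separations with $z$ can only shrink this set, and (1) gives $|y\wedge z|\le|y|+e(z)$. $\square$

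**Theorem 2.** *There is a randomized polynomial time algorithm which, given any graph $G$ with $n$ vertices, connectivity $\kappa$ and gap $g$, returns a junction tree whose width is with high probability at most $\kappa+O(g\log^{7/2}n)$.*

*Proof.* For the fixed pair $(k,r)$, apply Lemma 6 to every $s\notin N[r]$ of degree at most $k$. Call $s$ *good* if a chain is found. We describe a recursive procedure whose input is a separation $z$ with $A_z\ne\emptyset$ and $r\notin B_z$, so that $z\le\top$. Its output is a rooted junction tree of $G[B_z]$ whose root bag contains $S_z$. If $|A_z|\le3$, it returns the single bag $B_z$.

*Splitting $A_z$.* If $|A_z|\ge4$, give weight 1 to the nodes $v^+$ with $v\in A_z$, and weight zero to the others. Try Lemma 5 for each good $s$, until some $w\in\mathcal L_s$ is found with
$$e(w)\le\Delta,\qquad c|A_z|\le|A_z\cap A_w|\le(1-c)|A_z|.$$
If none is found, abandon the pair $(k,r)$.

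A correct pair is never abandoned. To see this, start at a root of $\mathcal C$ containing the most vertices of $A_z$. Descend to a leaf $\{s\}$, always choosing a child with the most vertices of $A_z$. By Lemma 6, $s$ is good. Each set absorbed by $\rho_s$ is a sibling of a chosen set, so it contains at most half of $A_z$. The weight along $\rho_s$ thus rises from at most 1 to $|A_z|$ in steps of at most $|A_z|/2$. Hence the hypothesis of Lemma 5 holds.

*Forming the bags.* Let $x_0,\dots,x_m$ be the chain for the vertex $s$ that was used, and put
$$y_i=(x_i\vee w)\wedge z\quad(0\le i\le m),\qquad X_i=S_{y_{i-1}}\cup S_{y_i}\quad(1\le i\le m).$$
Then $y_0=w\wedge z$ and $y_m=z$. The separations $x_{i-1}\wedge w$ and $x_i\vee w\vee z$ lie in $\mathcal L_s$, so both parts of Lemma 7 apply. They give
$$|X_i|\le\kappa+\Delta'+e(w)+e(z)\le|z|+\Delta+\Delta'.\tag{3}$$

Let $M_i=A_{y_i}\setminus B_{y_{i-1}}$. The three sets $A_{y_{i-1}}$, $M_i$ and $X_i$ partition $B_{y_i}$. We have $N[M_i]\subseteq B_{y_i}$, and no edge joins $M_i$ to $A_{y_{i-1}}$. So $z_i=(M_i,M_i\cup X_i)$ is a separation. Recurse on $y_0$ and on each $z_i$ with $M_i\neq\emptyset$.

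Let $T_0$ be the tree returned for $y_0$. For $i\ge1$, form $T_i$ by taking a new root bag $X_i$ and attaching to it $T_{i-1}$ and, if $M_i\ne\emptyset$, the tree returned for $z_i$. The tree $T_{i-1}$ shares with the other bags only the vertices of $S_{y_{i-1}}$, which lie in its root bag and in $X_i$. The tree for $z_i$ shares only the vertices of $X_i$, which lie in its root bag. Every edge of $G[B_{y_i}]$ lies within $B_{y_{i-1}}$ or within $M_i\cup X_i$. By induction, $T_i$ is a junction tree of $G[B_{y_i}]$ with $S_{y_i}$ in its root bag. Return $T_m$.

*Width and running time.* Apply the procedure to $\top$ and add a new root bag $N[r]$. This gives a junction tree of $G$. The sets $A_{y_0}=A_z\cap A_w$ and $M_i\subseteq A_z\setminus A_w$ are pairwise disjoint, and each has size at most $(1-c)|A_z|$. So the recursion has $O(\log n)$ levels, with at most $n$ calls on each. By (3), the order of the argument rises by at most $\Delta+\Delta'$ per level. The width is therefore at most
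$$k+O((\Delta+\Delta')\log n)=\kappa+O((d+1)\log^{7/2}n).$$

Try all pairs $(k,r)$ and return the narrowest tree found, or the single bag $V$ if none is found. For a correct pair, $d=g$, which proves the theorem when $g\ge1$. The case $g=0$ is recognized and solved exactly in polynomial time by the algorithm of Theorem 1 with $k=\kappa$. $\square$

### 3.3 Sub-graphical models and other lower bounds on treewidth

We now return to the two families of subgraphs considered in [1], without assuming that $G$ is triangulated.

**Corollary 1.**

1. *If $\mathrm{tw}(G)\le k$ and $G$ contains a spanning $(k-d)$-tree, then an optimal junction tree of $G$ can be found from $G$ alone in time $n^{3d+O(1)}$.*
2. *If $G$ has gap $g$, then optimal junction trees for all subgraphs obtained by deleting at most $q$ edges can be found in total time $n^{3g+5q+O(1)}$.*

*Proof.* In (1), $G$ is $(k-d)$-connected, so its gap is at most $d$. In (2) there are $O(n^{2q})$ subgraphs. Deleting an edge lowers the connectivity by at most one and does not raise the treewidth, so each subgraph has gap at most $g+q$. Apply Theorem 1. $\square$

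Part (1) produces the triangulation that [1] takes as given. Part (2), together with an oracle for the KL-divergence of a subgraphical model, selects the best model of prescribed treewidth among those with at most $q$ fewer edges.

Vertex connectivity is the smallest term in the chain $\kappa\le\lambda\le\delta\le\mathrm{tw}$, where $\lambda$ is the edge connectivity and $\delta$ the minimum degree. Unless P = NP, neither $\lambda$ nor $\delta$ can take its place in Theorem 1.

**Proposition 1.** *It is NP-hard to decide whether $\mathrm{tw}(G)=\lambda(G)$, even for graphs with $\lambda(G)=\delta(G)$.*

*Proof.* By [2], it is NP-hard to decide whether a connected graph $G_0$ has treewidth at most $k$, where $2\le k<|V(G_0)|$. Form $G$ by extending each edge of $G_0$ to a $(k+1)$-clique, using $k-1$ new vertices for each edge. Then $\mathrm{tw}(G)=\max(\mathrm{tw}(G_0),k)$ and $\delta(G)=k$. Every edge cut splits one of these cliques, so $\lambda(G)=k$. Thus $\mathrm{tw}(G)=\lambda(G)$ exactly when $\mathrm{tw}(G_0)\le k$. $\square$

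## 4 Conclusions

Large separators do not by themselves make optimal triangulation hard. It takes time $n^{3g+O(1)}$, where $g$ is the amount by which treewidth exceeds connectivity, and $g$ can be approximated within $O(\log^{7/2}n)$ in randomized polynomial time. Both algorithms can be applied separately to the pieces of Tarjan's clique separator decomposition [17], since junction trees can be glued along cliques. Only the gaps of those pieces then matter.

These results concern finding the junction tree. Running the junction tree algorithm on a discrete model still costs time exponential in its width. We have not determined whether treewidth can be computed in time $f(g)\,n^{O(1)}$, or whether the approximation factor for the gap can be made independent of $n$.
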